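# A Bayesian nonparametric count-min sketch with hash functions of limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric (BNP) versions of the count-min sketch (CMS) answer a point query with a posterior distribution. Their derivations need distinct symbols to be hashed fully independently, either because the hash functions are truly random or because the symbols are. We remove both assumptions for power-law data streams. Under a normalized generalized Gamma prior of any index, with symbols that may be plain serial numbers, every $k$-wise independent hash family reproduces the ideal posterior of $q$ point queries from $N$ hash functions, up to an expected total variation error $Ne^{O(q)-\Omega(k)}$. The bound is uniform in the length of the stream and the width of the sketch, and its exponential rate is optimal. For arbitrary symbols, which may encode their own frequencies, a small perturbation of the counters gives the error $Nk^{-2s+o(1)}$, where $s$ is the power-law exponent. This exponent is also optimal.

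## 1 Introduction

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) compresses a stream of $m$ tokens into $N$ rows of $J$ counters, with one hash function per row. Cai et al. (2018) proposed to decode it by Bayesian nonparametric (BNP) methods. They placed a Dirichlet process prior on the distribution of the tokens, and reported a posterior distribution for the frequency of a queried token. Dolera et al. (2021) carried this approach to power-law data streams through the normalized inverse Gaussian process (NIGP). Their main result, Theorem 3, is a formula for the posterior of one point query under truly random hash functions. Dolera et al. (2023) then treated the Pitman–Yor prior. Beraha et al. (2024) obtained the posterior given a complete row under Poisson–Kingman priors, and Beraha et al. (2025) developed cheaper smoothed estimators.

All these posteriors need the buckets of all distinct symbols to be mutually independent. A truly random hash function provides this, but storing it costs about as much as storing the exact frequencies. The later papers ask only for pairwise independent hashing, but they draw the symbols independently from a diffuse distribution, so the randomness comes from the symbols. That route is quantified by Chung et al. (2013), and it calls for fresh entropy in every symbol. Serial numbers, the usual encoding of words and users, have none. Nor do general results on bounded independence help. They control distribution functions (Diakonikolas et al., 2010), whereas a posterior conditions on the exact values of the counters.

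We show that neither source of randomness is needed. Our main result, Theorem 2, improves Theorem 3 of Dolera et al. (2021) in four respects:

1. Truly random hashing is replaced by any $O(\log(N/\epsilon))$-wise independent family, at the price of an error $\epsilon$ that does not grow with $m$ or $J$.
2. The symbols may be serial numbers, time stamps, or any list fixed in advance.
3. The power-law exponent is arbitrary.
4. The result covers $q$ simultaneous queries, or the whole sketch, with $O(q)$ or $O(J)$ further degrees of independence.

Theorem 3 treats completely arbitrary symbols, and Theorem 4 gives matching lower bounds. The formula of Dolera et al. (2021) needs a correction even under ideal hashing, which Proposition 1 supplies.

Our proofs borrow several ideas. Combining truncated inclusion–exclusion with moment bounds goes back to Indyk (2001); see Wang (2026) and Chen et al. (2026) for recent bounds of this kind on min-wise hashing. Separating Fourier coefficients into two regimes follows Gopalan et al. (2015). They construct a special generator that works for every linear form, whereas we consider every $k$-wise independent family. Haramaty et al. (2018) and Derksen et al. (2024) showed that bounded independence becomes much stronger when noise is added to the hash values. Theorem 2 adds no noise: the smoothing comes from the way the stream divides its tokens between consecutive species.

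Section 2 reviews the BNP approach under ideal hashing. Section 3 states our results under limited independence, and Section 4 shows that they are sharp. Section 5 discusses their limits. Proofs are in the appendices.

## 2 A BNP approach to CMS under ideal hashing

Let $X_1,X_2,\ldots$ be tokens with values in a space of symbols $\mathcal V$. For $J\ge2$, hash functions $h_1,\ldots,h_N:\mathcal V\to[J]$ turn $X_{1:m}$ into the counters
$$C_{n,j}=\#\{i\le m: h_n(X_i)=j\}.$$
A point query asks for $f_v=\#\{i\le m:X_i=v\}$. As in the works above, the queried symbol is $v=X_{m+1}$. We write $f=f_v$ and $\mathbf C=(C_{n,h_n(v)})_{n\in[N]}$.

A random hash function is *$k$-wise independent* if its values at any $k$ distinct symbols are independent and uniform. Random polynomials of degree less than $k$ over a finite field are the standard example. The function is *truly random* if this holds for every $k$. Hash functions are independent of the stream, and enter only through their finite-dimensional laws, assumed measurable in the symbols. We consider two schemes.

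* *Independent rows:* $h_1,\ldots,h_N$ are independent.
* *Double hashing* (Kirsch and Mitzenmacher, 2008): $J$ is prime, $N\le J$, and $h_n=h'+nh''$ modulo $J$, for a single hash function $(h',h''):\mathcal V\to[J]^2$.

A scheme is *ideal* when its underlying hash functions are truly random. Probabilities and expectations under the ideal scheme carry a star.

Theorem 3 of Dolera et al. (2021) concerns ideal independent rows and a NIGP prior with mass $\alpha$. If $p(\cdot\,;m,\alpha)$ is the prior law of $f$, it states that
$$\mathrm{Pr}^*[f=\ell\mid \mathbf C=\mathbf c]\ \propto\ \prod_{n\in[N]}p(\ell;c_n,\alpha/J).\tag{1}$$
This identity is not exact. Dolera et al. (2023) restore a missing prior factor, and Beraha et al. (2025) point out that the rows are dependent.

For a concrete check, take $m=1$ and $\mathbf c=(1,\ldots,1)$. Let $\rho_\alpha=\Pr[X_1=X_2]$, which is less than $1/2$ by (A.2) below. The true odds of $f=1$ against $f=0$ are $J^N\rho_\alpha/(1-\rho_\alpha)$, and diverge with $N$. The odds given by (1) are $(\rho_{\alpha/J}/(1-\rho_{\alpha/J}))^N$, and vanish. Our benchmark is therefore the exact ideal posterior.

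## 3 A BNP approach to CMS under limited independence

### 3.1 NGGP priors and the naming of symbols

Fix $\sigma\in(0,1)$ and $\alpha\ge0$, and put $\beta=\alpha/(2\sigma)$ and $b=\beta^{1/\sigma}$. Let the weights of the species form a Poisson process on $(0,\infty)$ with intensity
$$\frac{\sigma}{\Gamma(1-\sigma)}\,w^{-1-\sigma}e^{-bw}\,dw .$$
Given the weights, tokens choose their species independently, with probabilities proportional to the weights. Up to a rescaling of the weights, this is the normalized generalized Gamma process (NGGP) in the parametrization of Dolera et al. (2021). The NIGP is the case $\sigma=1/2$, and $\alpha=0$ gives the normalized stable process. The power-law exponent is $1/\sigma$.

Let $K_m$ count the species in $X_{1:m}$, and let $M_{r,m}$ count those with frequency $r$. Write $(x)_{(r)}$ for the ascending factorial. Almost surely,
$$\frac{K_m}{m^\sigma}\to S_\sigma\in(0,\infty),\qquad \frac{M_{r,m}}{K_m}\to\frac{\sigma(1-\sigma)_{(r-1)}}{r!},\tag{2}$$
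and the limits on the right sum to one over $r\ge1$ (Pitman, 2006; Lijoi et al., 2007).

Number the species in order of appearance, and let $T_i$ be the position of the first token of species $i$. A *naming* assigns distinct symbols $v_1,v_2,\ldots$ to the species. It is *chronological* if each $v_i$ is a function of $(T_1,\ldots,T_i,\omega)$, where $\omega$ is independent of the sequence of species. Independent draws from a diffuse base measure are chronological. So are serial numbers $v_i=i$, time stamps $v_i=T_i$, and any fixed list, even one chosen against the hash family. An *arbitrary* naming may depend on the entire sequence of species. In both cases the naming is independent of the drawn hash functions.

### 3.2 The posterior distribution

We first record the ideal posterior, by a standard partition computation in the spirit of Beraha et al. (2024). Let $D(y;\lambda)$ be the coefficient of $z^y$ in $\exp\{-\lambda(1-z)^\sigma\}$, with $D(y;\lambda)=0$ for $y<0$. This is the discrete stable law of Steutel and van Harn (1979). Put
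$$\mathcal I_m[\varphi]=e^{\beta}\int_\beta^\infty\big(1-(\beta/\lambda)^{1/\sigma}\big)^m\varphi(\lambda)\,d\lambda .$$

**Proposition 1.** *For any naming,*
$$\mathrm{Pr}^*[f=\ell,\ \mathbf C=\mathbf c]=\frac{(1-\sigma)_{(\ell)}}{\ell!}\,\mathcal I_m[\varphi_{\ell,\mathbf c}].$$
*For independent rows,*
$$\varphi_{\ell,\mathbf c}(\lambda)=\sum_{y}\prod_{S\subseteq[N]}D\Big(y_S;\lambda J^{-|S|}(1-1/J)^{N-|S|}\Big),\tag{3}$$
*where the sum is over nonnegative integers $(y_S)$ with $\sum_Sy_S=m-\ell$ and $\sum_{S\ni n}y_S=c_n-\ell$ for all $n$. For double hashing, with $p_1=(J-1)/J^2$ and $p_0=(J+1-N)p_1$,*
$$\varphi_{\ell,\mathbf c}(\lambda)=\sum_{r=\ell}^{\min_nc_n}D\Big(r-\ell;\frac{\lambda}{J^2}\Big)\,D\Big(m-\sum_nc_n+(N-1)r;\lambda p_0\Big)\prod_{n\in[N]}D(c_n-r;\lambda p_1).\tag{4}$$

See Appendix A. Formula (4) is an exact replacement for the product (1). At each quadrature point, all $\ell$ together require $O(N(1+\min_nc_n))$ values of $D$ and one convolution. For $N=2$, formulas (3) and (4) coincide.

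To treat several queries, let $x_1,\ldots,x_q$ be the first $q$ distinct symbols among $X_{m+1},X_{m+2},\ldots$, and let $m'$ be the position at which this list is completed. The data $\mathcal D$ consist of the buckets $h_n(x_r)$ and the counters $C_{n,h_n(x_r)}$, for $n\in[N]$ and $r\in[q]$. When $q\ge J$, we let $\mathcal D$ contain all $NJ$ counters as well. Define
$$\Delta=d_{\rm TV}\big(\mathrm{Law}(X_{1:m'},\mathcal D),\ \mathrm{Law}^*(X_{1:m'},\mathcal D)\big).$$

This quantity controls every posterior. Let $F$ be a statistic of the stream, such as $f$, the vector $(f_{x_r})_r$, or the range query $\sum_rf_{x_r}$. Let $\mathcal D'$ be a function of $\mathcal D$, such as $\mathbf C$. Then
$$\delta:=\mathbb E\,d_{\rm TV}\big(\Pr[F\in\cdot\mid\mathcal D'],\ \mathrm{Pr}^*[F\in\cdot\mid\mathcal D']\big)\le2\Delta .\tag{5}$$
Indeed, $\delta$ is the distance between two joint laws: the actual one, and the one that draws $\mathcal D'$ from its actual law and $F$ from the ideal posterior. Each is within $\Delta$ of the ideal joint law.

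**Theorem 2.** *For each $\sigma\in(0,1)$ there are $a,A>0$ such that the following holds for all $\alpha\ge0$, $J\ge2$, $m,N,q,k\ge1$ and all chronological namings.*

*(i) If the rows are independent and each $h_n$ is $k$-wise independent, then*
$$\Delta\le N\exp\{Aq(1+\alpha/J)-ak\}.$$

*(ii) Under double hashing, with $(h',h'')$ $k$-wise independent and $q=1$,*
$$\Delta\le\exp\{AN(1+\alpha/J)-ak\}.$$

*In particular, in expected total variation the posterior of $f$ given $\mathbf C$ differs from that of Proposition 1 by at most twice these bounds.*

See Appendices B and C. For a fixed prior, $k=O(q+\log(N/\epsilon))$ gives $\Delta\le\epsilon$ in (i), however many species share a bucket. Ideal credible sets then lose at most $\epsilon$ in coverage. Taking $q=J$ shows that $k=O(J+\alpha+\log(N/\epsilon))$ suffices for the posterior given the whole sketch.

The theorem extends to the Pitman–Yor prior with parameters $\sigma$ and $\theta>-\sigma$. That prior is the case $\alpha=0$ tilted by the total weight raised to the power $-\theta$ (Pitman, 2006), and this density lies in $L^p$ for some $p>1$. Hölder's inequality, applied to the conditional distance given the stream for each row, gives $\Delta\le Ne^{Aq-ak}$ in (i), with constants depending on $(\sigma,\theta)$.

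Some namings are not chronological, for instance numbering the species by rank. Theorem 2 cannot hold for all namings (Theorem 4(iv)). The remedy is to perturb the counters at query time.

**Theorem 3.** *Let $\alpha>0$, $q=1$ and $k\ge2$. Let the rows be independent, each $h_n$ being $k$-wise independent, and let the naming be arbitrary. Put*
$$\varrho=\Big\lfloor m^2\Big(\frac{\log k}{kJ}\Big)^{2/\sigma}\Big\rfloor,$$
*and let $\boldsymbol\eta$ have independent $\mathrm{Binomial}(2\varrho,1/2)-\varrho$ coordinates, independent of everything else. Then, with $A$ depending only on $(\alpha,\sigma)$,*
$$\tilde\Delta:=d_{\rm TV}\big(\mathrm{Law}(X_{1:m+1},\mathbf C+\boldsymbol\eta),\ \mathrm{Law}^*(X_{1:m+1},\mathbf C)\big)\le AN\Big(\frac{\log^2k}{k}\Big)^{2/\sigma}.$$

See Appendix D. As in (5), the posterior of Proposition 1 evaluated at $\mathbf C+\boldsymbol\eta$ is within $2\tilde\Delta$, on average, of the true posterior given $\mathbf C+\boldsymbol\eta$. It may be defined arbitrarily at values of ideal probability zero. For the NIGP the error is $O(Nk^{-4}\log^8k)$.

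## 4 Lower bounds

**Theorem 4.** *Fix $\alpha>0$ and $\sigma\in(0,1)$, and consider independent rows. There are $a,A>0$ with the following properties. In (i)–(iii) the symbols are serial numbers.*

*(i) Let $N=q=1$. For every $k$ there are lengths $m_J$ and $k$-wise independent families such that the posterior of $f$ given $\mathbf C$ has $\liminf_{J\to\infty}\delta\ge e^{-Ak}$.*

*(ii) For the same lengths and families, $N\ge e^{Ak}$ rows give $\liminf_{J\to\infty}\Delta\ge a$.*

*(iii) Let $N=1$ and $k<\sigma q/2$, and let $J\ge q^2$ be a power of two. There are $k$-wise independent polynomial families with $\liminf_{m\to\infty}\Delta\ge1/2$.*

*(iv) Let $N=q=1$ and $J=2$. Let $k$ be large, and let $m$ be large given $k$. For every law of an independent integer perturbation $\eta$, some naming and some $k$-wise independent family give $\tilde\Delta\ge a(k\log k)^{-2/\sigma}$. For $\eta=0$ one can achieve $\tilde\Delta\ge a$.*

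See Appendix E. The distance $\Delta$ is nondecreasing in $N$ and $q$. Hence, for small $\epsilon$, the least $k$ that guarantees $\Delta\le\epsilon$ for all $m$, $J$, families and chronological namings is
$$\Theta\big(q+\log(N/\epsilon)\big).$$
By (i), pairwise independence does not justify the ideal posterior once the symbols are not random, even for very wide sketches. By (iv), no additive perturbation improves the exponent $2/\sigma$ in Theorem 3.

## 5 Discussion

Under power-law priors, the BNP posterior of a point query remains accurate with hash functions that are stored in $O(\log(N/\epsilon))$ words each. With double hashing, $O(N+\log(1/\epsilon))$ words in total justify the explicit formula (4).

We have not optimized the constants, so our results identify the order of $k$ but not a numerical value. The lower bound in $\epsilon$ concerns the posterior itself. Those in $q$ and $N$, and part (iv), concern the joint law with the stream. We do not know the best dependence on $\alpha/J$. It would also be interesting to treat namings that see the past frequencies but not the future ones, which lie between Theorems 2 and 3.

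## Appendix A. The stream in continuous time, and proof of Proposition 1

Let a species of weight $w$ emit tokens according to a Poisson process of rate $w$ on the time interval $(b,\infty)$, independently of the others. Read in time order, the tokens form the stream of Section 3.1. The total weight $\Theta$ satisfies
$$\mathbb Ee^{-y\Theta}=\exp\{\beta-(b+y)^\sigma\},\qquad y\ge-b.$$

Fix a partition of $[n]$ into $K$ blocks of sizes $n_1,\ldots,n_K$. Its joint density with the emission times $b<u_1<\cdots<u_n$ is the expectation of $e^{-(u_n-b)\Theta}\sum\prod_iw_i^{n_i}$, where the sum is over $K$-tuples of distinct species. By the Mecke formula this equals
$$\sigma^Ku_n^{K\sigma-n}e^{\beta-u_n^\sigma}\prod_{i=1}^K(1-\sigma)_{(n_i-1)}.\tag{A.1}$$
Take $n=m+1$, integrate out the times, and substitute $\lambda=u_n^\sigma$. The partition then has probability
$$\frac1{m!}\,\mathcal I_m\big[(\sigma\lambda)^{K-1}e^{-\lambda}\big]\prod_{i=1}^K(1-\sigma)_{(n_i-1)}.\tag{A.2}$$

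*Proof of Proposition 1.* Colour each species other than $v$ by the set $S$ of rows in which it collides with $v$. Under an ideal scheme the colours are independent, with some common law $(p_S)$. Let $Y_S$ count the tokens of colour $S$.

On $\{f=\ell\}$, the block containing $m+1$ can be chosen in $\binom m\ell$ ways, and it contributes $(1-\sigma)_{(\ell)}$ to (A.2). Any other block, of size $r$ and colour $S$, contributes $\lambda p_S\,\sigma(1-\sigma)_{(r-1)}$. Moreover,
$$\sum_{r\ge1}\sigma(1-\sigma)_{(r-1)}\frac{z^r}{r!}=1-(1-z)^\sigma .$$
By the exponential formula, the coloured partitions of the other $m-\ell$ positions with colour totals $(y_S)$ contribute $(m-\ell)!\,e^\lambda\prod_SD(y_S;\lambda p_S)$. Hence
$$\mathrm{Pr}^*[f=\ell,\ Y=y]=\frac{(1-\sigma)_{(\ell)}}{\ell!}\,\mathcal I_m\Big[\prod_SD(y_S;\lambda p_S)\Big].$$
Since $C_{n,h_n(v)}=f+\sum_{S\ni n}Y_S$, this gives (3).

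Under double hashing, let $(z',z'')$ be the difference between the values of $(h',h'')$ at a species and at $v$. They collide in row $n$ exactly when $z'+nz''\equiv0$. The zero difference, of probability $J^{-2}$, collides in every row. A nonzero difference collides in at most one row, and each row receives $J-1$ of them. Use these $N+2$ classes as colours, and let $r$ be $\ell$ plus the number of tokens with zero difference. This gives (4). ∎

## Appendix B. Two properties of the stream

In Appendices B and C, constants depend only on $\sigma$. Unsubscripted $a,A>0$ may change from line to line. We write $\mathrm e(x)=e^{2\pi\mathrm ix}$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$.

Let $u$ be the emission time of token $m$. Let $I$ be the set of unqueried species in $X_{1:m}$, and let $n_i$ be the frequency of $i\in I$. Call the pair $g=\{2g-1,2g\}$ *free* if both species lie in $I$ and species $2g-1$ occurs exactly once before position $T_{2g}$. For a free pair write
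$$n_{2g-1}=1+B_g,\qquad n_{2g}=1+r_g-B_g .$$
Let $\mathcal G$ be the $\sigma$-field generated by:

* $\omega$, $m'$ and the first $m'$ emission times;
* the positions $T_i\le m'$ and the set of free pairs;
* the partition of $[m']$ in which the two blocks of each free pair are merged.

Thus $\mathcal G$ determines $u$, $I$, the $r_g$ and the queried species. Under a chronological naming it also determines the symbols of all species in $X_{1:m'}$.

**Lemma 5.** *Given $\mathcal G$, the $B_g$ are independent. There is $a_2>0$ such that $|\mathbb E[\mathrm e(\theta B_g)\mid\mathcal G]|\le e^{-a_2}$ whenever $r_g\|\theta\|\ge1$.*

*Proof.* The partitions compatible with $\mathcal G$ are obtained by assigning, in each free pair, the $r_g$ tokens after $T_{2g}$ to either species. Every assignment is compatible, because these tokens lie in $[m]$ and none is a first occurrence. By (A.1), an assignment has probability proportional to $\prod_g(1-\sigma)_{(B_g)}(1-\sigma)_{(r_g-B_g)}$. So the $B_g$ are independent binomial mixtures, with $r_g$ trials and a $\mathrm{Beta}(1-\sigma,1-\sigma)$ success probability.

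This Beta density is bounded below by some $\gamma_0\in(0,1]$. The law of $B_g$ therefore dominates $\gamma_0$ times the uniform law on $\{0,\ldots,r_g\}$. The characteristic function of that uniform law has modulus at most $1/(2(r_g+1)\|\theta\|)\le1/2$. Take $e^{-a_2}=1-\gamma_0/2$. ∎

**Lemma 6.** *(a) We have $n_i\le uW_i$, where the $W_i$ are among the points of a Poisson process whose mean number of points in $[y,\infty)$ is $\mu_0y^{-\sigma}$, for a constant $\mu_0$.*

*(b) There are constants $a_0,A_0>0$ and a $\mathcal G$-measurable $\zeta\ge0$, with $\Pr[\zeta>z]\le2e^{-az}$, such that for all $x\in[0,1/2]$*
$$\sum_{i\in I}\min(1,xn_i)\le A_0(ux)^\sigma+\zeta,\tag{B.1}$$
$$\#\{g\text{ free}:r_gx\ge1\}\ge a_0(ux)^\sigma-\beta\mathbf 1\{x>0\}-q-1-\zeta.\tag{B.2}$$

*Proof.* The pairs (first emission time, weight) form a Poisson process with intensity
$$\frac{\sigma}{\Gamma(1-\sigma)}w^{-\sigma}e^{-w\tau}\,d\tau\,dw,\qquad\tau>b.$$
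So the first emission times satisfy $\tau_i^\sigma=\beta+E_1+\cdots+E_i$, with independent standard exponentials $E_j$. Also $n_i=G_i(u/\tau_i)$, where the $G_i$ are independent of each other and of the $E_j$, and are distributed as
$$G(y)=1+\mathcal N(\gamma(y-1)),\qquad y\ge1 .$$
Here $\gamma\sim\mathrm{Gamma}(1-\sigma)$ and $\mathcal N$ is an independent unit Poisson process.

*Part (a).* Let $H_i=\sup_{y\ge1}G_i(y)/y$. It is stochastically at most $1+\sup_{n\ge1}\mathcal N(\gamma n)/n$, which has a finite second moment by Doob's inequality for reverse martingales. Put $W_i=H_i/\tau_i$. Complete $(\tau_i^\sigma)$ to a unit Poisson process on $(0,\infty)$ by adding independent marked points in $(0,\beta)$. This proves (a), with $\mu_0=\mathbb EH_1^\sigma$.

*Upper bound.* For a unit Poisson process $\mathcal N$, the process $e^{\mathcal N(t)-2t}$ is a supermartingale. So there is $\zeta_1\ge0$, with $\Pr[\zeta_1>z]\le e^{-z}$, such that $\#\{i:W_i\ge y\}\le2\mu_0y^{-\sigma}+\zeta_1$ for all $y>0$. Therefore
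$$\sum_{i\in I}\min(1,xn_i)\le\int_0^1\#\{i:uxW_i\ge y\}\,dy\le\frac{2\mu_0}{1-\sigma}(ux)^\sigma+\zeta_1 .$$
Changing the $B_g$ at most doubles the left side. So (B.1) holds for all possible values of the $B_g$, with $A_0=4\mu_0/(1-\sigma)$ and $2\zeta_1$ in place of $\zeta$.

*Lower bound.* Let $F_g$ be the event
$$E_{2g}\le E_{2g-1},\qquad G_{2g-1}(2^{1/\sigma})=1,\qquad G_{2g}(y)\ge\lfloor y\rfloor\ \text{ for all }y\ge1 .$$
Its probability $p_F$ is positive, because for $\gamma>1$ the random walk $\mathcal N(\gamma n)-n$ has positive drift.

Suppose that $F_g$ holds, that $\tau_{2g}\le ux/2$, and that neither species is queried. Since $\tau_{2g}^\sigma\le2\tau_{2g-1}^\sigma$, the pair is free. Moreover $r_g\ge n_{2g}-1\ge2/x-2\ge1/x$.

The random walk with increments $p_F(E_{2g-1}+E_{2g})/4-\mathbf 1_{F_g}$ has negative drift and an exponential moment. Its supremum $\zeta_2\ge0$ thus satisfies $\Pr[\zeta_2>z]\le e^{-az}$. Evaluating the walk at the first $g$ with $E_1+\cdots+E_{2g}>t$ gives, for every real $t$,
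$$\#\{g:F_g\text{ holds and }E_1+\cdots+E_{2g}\le t\}\ge p_Ft/4-1-\zeta_2 .$$
Take $t=(ux/2)^\sigma-\beta$, and discard the at most $q$ pairs that contain a query. This gives (B.2), with $a_0=p_F/8$ and $\zeta_2$ in place of $\zeta$.

Finally, let $\zeta$ be the least nonnegative number for which (B.1) and (B.2) hold for all $x$ and all possible values of the $B_g$. It is $\mathcal G$-measurable and at most $\max(2\zeta_1,\zeta_2)$. ∎

## Appendix C. Proof of Theorem 2

Fix a probability vector $(p_0,\ldots,p_d)$ with $d\ge1$, whose entries are positive and whose largest entry is $p_0$. Given the continuous-time stream and its naming, let the colours $(\xi_i)_{i\in I}$ be $k$-wise independent with marginal law $p$. Let $Q$ be the conditional law of
$$Y=(Y_1,\ldots,Y_d),\qquad Y_j=\sum_{i\in I}n_i\mathbf 1\{\xi_i=j\}.$$
Let $Q^*$ be the same law for fully independent colours. We call the colouring *admissible* if the conditional law of $(\xi_i)$ is $\mathcal G$-measurable. The fully independent colouring is admissible. Put
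$$s_j=up_j^{1/\sigma},\qquad\bar s_j=\max(1,s_j),\qquad V=\prod_{j=1}^d\bar s_j,\qquad\bar d=d+q+\beta(1-p_0).$$
For $t\in(\mathbb R/\mathbb Z)^d$, set $t_0=0$ and $\hat Q(t)=\sum_yQ(y)\mathrm e(t\cdot y)$. Define
$$\Lambda(t)=\min_{x}\sum_{j=0}^d(s_j\|t_j-x\|)^\sigma,\qquad\Psi(y)=\prod_{j=1}^d(1+y_j/\bar s_j).$$

**Lemma 7.** *There are $\varepsilon,a_1>0$ such that (a) and (b) hold on the event $\{\bar d+\zeta\le\varepsilon k\}$, and (c) holds for all $R\ge1$.*

*(a) For every colouring, $\int_{\Lambda\le a_1k}|\hat Q-\hat Q^*|^2\,dt\le A^de^{-ak}/V$.*

*(b) For every admissible colouring, $\mathbb E\big[\int_{\Lambda>a_1k}|\hat Q|^2\,dt\bigm|\mathcal G\big]\le A^de^{-ak}/V$.*

*(c) $\mathbb E\,Q^*(\Psi>R)\le A^dR^{-\sigma/2}$.*

*Proof. A volume bound.* The sum defining $\Lambda$ is concave in $x$ between consecutive points $t_j$, so it is minimized at some $t_{j_0}$. For each $j_0$, the map $t\mapsto(t_j-t_{j_0})_{j\ne j_0}$ preserves Haar measure. Also $\prod_{j\ne j_0}\bar s_j\ge V$, since $p_0$ is the largest entry. For $y\in(0,1]$ we have $\int_0^1e^{-y(s_j\|x\|)^\sigma}dx\le Ay^{-1/\sigma}/\bar s_j$. Summing over $j_0$ gives
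$$\int e^{-y\Lambda}\,dt\le A^dy^{-d/\sigma}/V.$$
Markov's inequality with $y=d/(d+z)$ yields
$$\mathrm{vol}\{\Lambda\le z\}\le A^d(1+z/d)^{d/\sigma}/V.\tag{C.1}$$
We also note that, for any $y\in(0,1]$,
$$(1+k/d)^{d/\sigma}\le y^{-d/\sigma}e^{yk/\sigma}.\tag{C.2}$$

*Part (a).* Let $x$ attain the minimum in $\Lambda(t)$, and put $z_i=\mathrm e(n_i(t_{\xi_i}-x))$. Up to a common unimodular factor, $\hat Q(t)$ and $\hat Q^*(t)$ are the means of $\prod_iz_i$ under the two colourings. Expand $\prod_i(1+(z_i-1))$, and group the subsets of size at least $k$ by their $k$ smallest elements:
$$\prod_iz_i=\sum_{|S|<k}\prod_{i\in S}(z_i-1)+\sum_{|S|=k}\prod_{i\in S}(z_i-1)\prod_{i>\max S}z_i .$$
The first sum has the same mean under both colourings. Under either colouring, the second has mean modulus at most $(\sum_i\mathbb E_\xi|z_i-1|)^k/k!$. By (B.1),
$$\sum_i\mathbb E_\xi|z_i-1|\le2\pi\sum_jp_j\sum_i\min(1,n_i\|t_j-x\|)\le2\pi(A_0\Lambda(t)+\zeta).$$
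Take $a_1=1/(2\pi e^2(A_0+1))$ and $\varepsilon\le a_1$. Since $k!\ge(k/e)^k$, we get $|\hat Q-\hat Q^*|\le2e^{-k}$ on $\{\Lambda\le a_1k\}$. Now apply (C.1), and (C.2) with a small constant $y$.

*Part (b).* Let $\xi'$ be a conditionally independent copy of $\xi$, so that
$$|\hat Q(t)|^2=\mathbb E_{\xi,\xi'}\,\mathrm e\Big(\sum_in_i(t_{\xi_i}-t_{\xi_i'})\Big).$$
In this exponent, $B_g$ has the coefficient
$$\theta_g=t_{\xi_{2g-1}}-t_{\xi'_{2g-1}}-t_{\xi_{2g}}+t_{\xi'_{2g}} .$$
By admissibility, $(\xi,\xi')$ is independent of the $B_g$ given $\mathcal G$. Lemma 5 therefore gives
$$\mathbb E\big[|\hat Q(t)|^2\mid\mathcal G\big]\le\mathbb E\big[e^{-a_2Z}\mid\mathcal G\big],\qquad Z=\sum_{g\text{ free}}\mathbf 1\{r_g\|\theta_g\|\ge1\}.\tag{C.3}$$

We work given $\mathcal G$, and assume $\Lambda=\Lambda(t)>a_1k$. Note that $k\ge1/\varepsilon$. The summands of $Z$ are $\lfloor k/2\rfloor$-wise independent. Each $\theta_g$ has the law of a single variable $\theta$, built from four independent colours. Conditioning on three of these colours shows that $\mathbb E(u\|\theta\|)^\sigma\ge\Lambda$. Also $\Pr[\theta\ne0]\le4(1-p_0)$. Averaging (B.2) over $x=\|\theta\|$, we find that for $\varepsilon\le a_0a_1/8$ the mean $\mu$ of $Z$ satisfies
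$$\mu\ge a_0\Lambda-4\bar d-\zeta\ge a_0\Lambda/2 .$$

We use Lemma 2.3 of Bellare and Rompel (1994). If $l\ge4$ is even and $Z$ is a sum of $l$-wise independent $[0,1]$-valued variables with total mean $\mu$, then
$$\Pr[|Z-\mu|\ge z]\le8\Big(\frac{l\mu+l^2}{z^2}\Big)^{l/2}.$$
Together with $e^{-x}\le(y/x)^y$ for $x,y>0$, this gives, for even $l$ with $4\le l\le\min(k/2,\mu)$,
$$\mathbb Ee^{-a_2Z}\le8\Big(\frac{8l}\mu\Big)^{l/2}+e^{-a_2\mu/2}\le9\Big(\frac{A_2l}\Lambda\Big)^{l/2}$$
with a constant $A_2$.

Take $l=2\lfloor a_3k\rfloor$, with $a_3$ so small that $l\le k/2$, $l\le a_0a_1k/2$ and $A_2l\le a_1k/e^2$. Then take $\varepsilon$ so small that $d\le\varepsilon k$ forces $l\ge4$ and $l/2\ge d/\sigma+1$. We obtain
$$\mathbb E\big[|\hat Q(t)|^2\mid\mathcal G\big]\le9e^{-l}(a_1k/\Lambda)^{l/2}.$$
Integrate over the shells $2^ia_1k<\Lambda\le2^{i+1}a_1k$, $i\ge0$. By (C.1), the result is at most
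$$9e^{-l}\,\frac{A^d(1+k/d)^{d/\sigma}}{V}\sum_{i\ge0}2^{(i+1)d/\sigma-il/2}.$$
The series is at most $2^{1+d/\sigma}$, and (C.2) completes (b).

*Part (c).* Colour all the points of the Poisson process in Lemma 6(a) independently. The points of colour $j$ sum to $p_j^{1/\sigma}\Sigma_j$, where the $\Sigma_j$ are independent copies of a positive $\sigma$-stable variable. Thus $Y_j\le s_j\Sigma_j$ and $\Psi(Y)\le\prod_{j=1}^d(1+\Sigma_j)$. Since $\mathbb E(1+\Sigma_1)^{\sigma/2}<\infty$, Markov's inequality gives (c). ∎

**Lemma 8.** *For every admissible colouring, $\mathbb E\,d_{\rm TV}(Q,Q^*)\le\exp\{A\bar d-ak\}$.*

*Proof.* We may assume $\bar d\le\varepsilon k/2$, as otherwise the bound exceeds one for suitable constants. Since $\sum_{y\in\mathbb N_0^d}\Psi(y)^{-2}\le\prod_j(1+\bar s_j)\le2^dV$, the set $\{\Psi\le R\}$ has at most $2^dR^2V$ points. By the Cauchy–Schwarz inequality,
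$$d_{\rm TV}(Q,Q^*)=\sum_y(Q^*(y)-Q(y))_+\le Q^*(\Psi>R)+(2^dR^2V)^{1/2}\|Q-Q^*\|_2 .\tag{C.4}$$
On $\{\zeta\le\varepsilon k/2\}$, use Parseval's identity, Lemma 7(a), and Lemma 7(b) for both $Q$ and $Q^*$. They give $\mathbb E[V\|Q-Q^*\|_2^2\mid\mathcal G]\le A^de^{-a_4k}$ for some $a_4>0$. Take $R=e^{a_4k/4}$, apply Lemma 7(c), and add $\Pr[\zeta>\varepsilon k/2]\le2e^{-ak}$. ∎

*Proof of Theorem 2.* We may assume $k>q$.

(i) Given the stream, the rows are independent. So $\Delta$ is at most the sum, over the rows, of the expected distance between the actual and ideal conditional laws of that row's data.

Fix a row. The buckets of the queries are uniform on $[J]^q$ under both laws, and we condition on them. The hash values of the species in $I$ are then $(k-q)$-wise independent and uniform. Their joint law depends on the stream only through the symbols of the species and the list of queries. It is therefore $\mathcal G$-measurable.

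Give each observed bucket its own colour, and give one further colour to the remaining buckets, if there are any. Label the most likely colour $0$. This colouring is admissible, with $1\le d\le q$ and $1-p_0\le q/J$, so $\bar d\le2q+\beta q/J$. The observed counters are determined by $Y$, the stream and the buckets of the queries. Lemma 8, with $k-q$ in place of $k$, proves (i).

(ii) Condition on $(h'(v),h''(v))$, and use the $N+2$ colours of Appendix A. They are $(k-1)$-wise independent and admissible, with $d=N+1$ and $1-p_0\le N/J$. Apply Lemma 8. ∎

## Appendix D. Proof of Theorem 3

From now on constants may also depend on $\alpha$. Put $L=\log k$. We may assume that $k$ is large. We may also assume $m\ge k$, since otherwise all relevant hash values are independent and $\varrho=0$.

Fix a row, and let $\xi_i$ indicate that species $i$ collides with the query. These colours are $(k-1)$-wise independent, with $d=1$ and $p_1=1/J$, but they need not be admissible. Here $\Lambda(t)=(s\|t\|)^\sigma$ with $s=uJ^{-1/\sigma}$. Let $\kappa$ be the law of one coordinate of $\boldsymbol\eta$. Since the rows are independent given the stream, it suffices to prove
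$$\mathbb E\,d_{\rm TV}(Q*\kappa,Q^*)\le A(L^2/k)^{2/\sigma}.$$

*A good event.* We have $u=b+\Gamma_m/\Theta$, with $\Gamma_m\sim\mathrm{Gamma}(m)$ independent of $\Theta$. We use three tail bounds:
$$\Pr[\Theta>x]\le e^{\beta-bx},\qquad\Pr[\Theta<y^{\sigma-1}/2]\le e^{\beta-y^\sigma/2},\qquad\Pr[\Gamma_m\notin[m/2,2m]]\le2e^{-m/8}.$$
Take $x$ and $y^\sigma$ to be large multiples of $L$. Together with Lemma 6, this shows that for a suitable $A_3$ the $\mathcal G$-measurable event
$$\mathcal E=\big\{\zeta\le A_3L,\quad m/(A_3L)\le u\le A_3mL^{1/\sigma-1}\big\}$$
has probability at least $1-Ak^{-2/\sigma}$. We work on $\mathcal E$, where Lemma 7(a) applies with $k-1$ in place of $k$. Put $R=k^{4/\sigma^2}$. By Lemma 7(c),
$$\mathbb E\,Q^*(Y>RV)\le\mathbb E\,Q^*(\Psi>R)\le Ak^{-2/\sigma}.\tag{D.1}$$

*The case $\varrho=0$.* Here $s\le Ak^{1/\sigma}/L$, so $\Lambda\le a_1(k-1)$ everywhere. Lemma 7(a), (C.4) and (D.1) give the claim.

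Assume now that $\varrho\ge1$. On $\mathcal E$, for large $k$,
$$V=s\ge k,\qquad as^2L^2k^{-2/\sigma}\le\varrho\le s^2 .$$
Let $\mathcal W=\{y\in\mathbb Z:|y|\le2Rs\}$, which has at most $5Rs$ points.

*Step 1: $Q*\kappa$ is close to $Q^**\kappa$.* We have $\hat\kappa(t)=\cos^{2\varrho}(\pi t)\le e^{-\varrho\|t\|^2}$. If $\Lambda(t)>a_1(k-1)$, then $\varrho\|t\|^2\ge aL^2$. So the integral of $\hat\kappa^2$ over these $t$ is at most $2e^{-aL^2}\varrho^{-1/2}$. Using Lemma 7(a) for the other $t$, we get
$$\|(Q-Q^*)*\kappa\|_2^2\le Ae^{-aL^2}/s.$$
By Chebyshev's inequality, $Q^**\kappa$ has mass at most $Q^*(Y>Rs)+R^{-2}$ outside $\mathcal W$. Arguing as in (C.4) with the set $\mathcal W$ gives
$$\mathbb E\big[d_{\rm TV}(Q*\kappa,Q^**\kappa);\mathcal E\big]\le Ak^{-2/\sigma}.$$

*Step 2: $Q^**\kappa$ is close to $Q^*$.* Let $k'=\lceil A_4L\rceil$, with $A_4$ so large that $\bar d+\zeta\le\varepsilon k'$ on $\mathcal E$. Put $\tau=(a_1k')^{1/\sigma}/s$. For large $k$ we have $1/s\le\tau\le1/4$.

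Fix a smooth even $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi$ be the sequence with $\hat\chi(t)=\phi(t/\tau)$ for $|t|\le1/2$. Then $\chi(y)=\tau\check\phi(\tau y)$ for a Schwartz function $\check\phi$. Hence, with $\nabla^2$ denoting the second difference,
$$\|\chi\|_1\le A,\qquad\sum_{|y|>Rs}|\chi(y)|\le A/R,\qquad\|\nabla^2\chi\|_1\le A\tau^2 .$$

Apply Lemma 7(b) to $Q^*$, with $k'$ in place of $k$. It gives $\mathbb E[\|Q^*-Q^**\chi\|_2^2\mid\mathcal G]\le Ae^{-ak'}/s$ on $\mathcal E$. Summing separately inside and outside $\mathcal W$,
$$\|Q^*-Q^**\chi\|_1\le(5Rs)^{1/2}\|Q^*-Q^**\chi\|_2+AQ^*(Y>Rs)+A/R .$$
For $A_4$ large, the right side has expectation at most $Ak^{-2/\sigma}$ on $\mathcal E$.

Next,
$$\|Q^**\kappa-Q^*\|_1\le2\|Q^*-Q^**\chi\|_1+\|\chi*\kappa-\chi\|_1 .$$
Since $\kappa$ is symmetric with variance $\varrho/2$,
$$\|\chi*\kappa-\chi\|_1\le\frac\varrho4\|\nabla^2\chi\|_1\le A\Big(\frac mu\Big)^2\Big(\frac{L^2}k\Big)^{2/\sigma}.$$
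Finally, $\mathbb E(m/u)^2\le\mathbb E\Theta^2\cdot\mathbb E(m/\Gamma_m)^2\le A$. Adding the two steps and $\Pr[\mathcal E^c]$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4

For one row and one query, write $C$ for the counter and $Y=C-f$.

**Part (i).** *The family.* For $g\in[k+1]$, let $I_g=\{(g-1)J+2,\ldots,gJ+1\}$ and
$$\chi_g=\mathbf 1\{h(i)\ne h(1)\text{ for all }i\in I_g\}-(1-1/J)^J,\qquad\chi=\prod_{g=1}^{k+1}\chi_g .$$
Let $h$ have density $1+\chi$ with respect to the truly random law. Any $k$ symbols miss some $I_g$, and $\chi_g$ has ideal mean zero given the hash values outside $I_g$. So $1+\chi$ is a density and $h$ is $k$-wise independent.

Choose $A_*$ with $\Pr[1<A_*S_\sigma<2]>0$, and put $m_J=\lceil(A_*(k+1)J)^{1/\sigma}\rceil$. Let $\mathcal E$ be the event that the query is species $1$ and $(k+1)J<K_m<2(k+1)J$. Let $P_1>0$ be the normalized weight of species $1$. By (2) and Fatou's lemma,
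$$\liminf_J\Pr[\mathcal E]\ge a_*:=\mathbb E[P_1;\,1<A_*S_\sigma<2]>0 .$$

*The event $\{Y=0\}$ gains probability.* Given the stream, its actual and ideal probabilities differ by $\mathbb E^*[\chi\mathbf 1\{Y=0\}]$.

Suppose that the query is species $1$. Given $Y=0$, the $\chi_g$ are independent with nonnegative means. On $\mathcal E$, each of them equals $1-(1-1/J)^J\ge1/2$. So the difference is nonnegative, and on $\mathcal E$ it is at least
$$2^{-(k+1)}(1-1/J)^{2(k+1)J}\ge32^{-(k+1)}.\tag{E.1}$$

Suppose that the query is species $i\ne1$. Condition on $Y=0$ and on the two distinct values $h(1)$ and $h(i)$. The other hash values are independent, and each equals $h(1)$ with probability $1/(J-1)$ or $1/J$. So the $\chi_g$ are independent with means $O(1/J)$. Altogether,
$$\liminf_J\big(\Pr[Y=0]-\mathrm{Pr}^*[Y=0]\big)\ge a_*32^{-(k+1)}.\tag{E.2}$$

*The law of $C$ is asymptotically unchanged.* Under $\mathrm{Pr}^*$, the variable $Y$ is tight as $J\to\infty$. Indeed, given the stream, the mean number of colliding species with frequency above $r$ is at most $(K_m-\sum_{j\le r}M_{j,m})/J$. By (2), this has a finite limit for every $r\ge0$, and the limit vanishes as $r\to\infty$.

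For $0\le\phi\le1$ we have $\mathbb E^*[\phi(f)\chi]=0$, so
$$\mathbb E\phi(C)-\mathbb E^*\phi(C)=\mathbb E^*[(\phi(f+Y)-\phi(f))\chi].\tag{E.3}$$
Let $i$ be the queried species. Let $i'=1$ if $i\ne1$, and $i'=2$ otherwise. Put $T=\max(T_i,T_{i'})$. The query is a fresh draw from the normalized weights, so $i$ and $T$ are tight.

Condition on $h$, on $i$, on the partition of $[T]$, and on the partition of $[m+1]$ with the blocks of $i$ and $i'$ merged. This determines $\chi$. It also determines $Y$ unless $h(i)=h(i')$, an event of ideal probability $1/J$. On $\{T\le m\}$, (A.2) shows that $f$ is a constant plus a beta-binomial variable. The two shape parameters range over a finite set when $T$ is bounded, and the number of trials tends to infinity in probability.

A binomial law with fixed success probability in $(0,1)$ is asymptotically invariant, in total variation, under a fixed shift. By dominated convergence, so is a beta-binomial law with fixed shape parameters. Hence (E.3) tends to zero uniformly in $\phi$.

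*Conclusion.* Take $\phi(c)=\mathrm{Pr}^*[f=c\mid C=c]$, so that $\mathbb E^*\phi(C)=\mathrm{Pr}^*[Y=0]$. Then
$$\delta\ge\Pr[Y=0]-\mathbb E\phi(C)=\Pr[Y=0]-\mathrm{Pr}^*[Y=0]-o(1),$$
and (E.2) proves (i).

**Part (ii).** Given the stream, the number of rows with $Y=0$ is binomial under both laws. On $\mathcal E$ the two success probabilities differ by at least $32^{-(k+1)}$, by (E.1). For $N\ge e^{Ak}$, Chebyshev's inequality puts the two binomial laws at distance at least $1/2$. So $\liminf_J\Delta\ge a_*/2$.

**Part (iii).** All relevant symbols lie in $[m+q]$. For large $m$, embed them in a binary field with between $m+q$ and $2(m+q)$ elements. Hash by a random polynomial of degree less than $k$, followed by a linear surjection onto $J$ values. Given the stream, $\mathcal D$ is supported on at most $(2(m+q))^k$ points.

Under ideal hashing, the $q$ buckets are distinct with probability at least $1/2$. Condition on such buckets, and on the hash values of the species with frequency above one. The counters are then a shift of $q$ coordinates of a uniform multinomial vector with $J>q$ cells and at least $M_{1,m}-q$ trials. For fixed $q$ and $J$, the atoms of this law are $O(M_{1,m}^{-q/2})$. By (2), this is almost surely $O(m^{-\sigma q/2})=o(m^{-k})$. So the actual support has ideal probability at most $1/2+o(1)$, and Fatou's lemma proves (iii).

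**Part (iv).** Name species $i$ by the pair consisting of $i$ and the partition of $[m+1]$. Hash the symbols of different partitions independently, and give the query a uniform bucket independent of the collision indicators $(\xi_i)_{i\in I}$. In this way a $k$-wise independent family can realize, for each partition separately, any $k$-wise independent law of the fair bits $\xi_i$.

*Groups with nearly uniform sums.* Put $t=t_*/m$ with $t_*=\lceil(A_5k\log k)^{1/\sigma}\rceil$. Recall (B.2), and that $u/m\to1/\Theta$. Given $A_6$, we can choose $A_5$ so that, for large $m$ and with probability at least $0.99$, at least $(k+1)\lceil A_6\log k\rceil$ free pairs have $r_gt\ge1$. Outside this event use independent bits.

On this event, split $I$ into $k+1$ groups, each containing at least $A_6\log k$ such pairs. Keep all free pairs intact, and use a rule that depends only on $I$, the free pairs and the $r_g$. Let $V_g\in[0,1)$ be the fractional part of $t\sum_in_i\xi_i$, summed over group $g$, with independent bits.

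For $1\le j\le k^4$ and large $m$ we have $jt\le1/2$. Apply the argument for (C.3) to one group, at frequency $jt$. The coefficient of each pair equals $\pm jt$ with probability $1/2$, independently over pairs. For $A_6$ large this gives
$$\mathbb E\big[|\mathbb E_\xi\mathrm e(jV_g)|^2\mid\mathcal G\big]\le\Big(\frac{1+e^{-a_2}}2\Big)^{A_6\log k}\le k^{-8}.\tag{E.4}$$
The Erdős–Turán inequality (Niederreiter and Philipp, 1973) states that, for an absolute constant $A$ and every $n\ge1$,
$$D_g:=\sup_{x\in[0,1]}|\mathrm{Pr}_\xi[V_g\le x]-x|\le A\Big(\frac1n+\sum_{j\le n}\frac{|\mathbb E_\xi\mathrm e(jV_g)|}j\Big).$$
With $n=k^4$ we get $\mathbb E[D_g\mid\mathcal G]\le Ak^{-4}\log k$. The randomized probability integral transform of $V_g$ is a uniform variable $U_g$ with $|U_g-V_g|\le D_g$.

*Coupling the groups.* Draw $U_1,\ldots,U_k$ independently, and set $U_{k+1}=-\sum_{g\le k}U_g$ modulo one. Then draw the bits of each group from their conditional law given $U_g$, independently over groups. Any $k$ groups have the ideal joint law, so the bits are $k$-wise independent. On the other hand, $\|tY\|\le\sum_gD_g$. Together with (E.4), this gives, for large $k$,
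$$|\mathbb E\,\mathrm e(tY)|\ge0.9,\qquad|\mathbb E^*\mathrm e(tY)|\le0.1 .$$

*Conclusion.* Let $\kappa$ be the law of $\eta$. If $|\hat\kappa(t)|\ge1/2$, which includes the case $\eta=0$, then
$$2\tilde\Delta\ge|\hat\kappa(t)\,\mathbb E\,\mathrm e(tY)-\mathbb E^*\mathrm e(tY)|\ge0.35 .$$
Otherwise put $n=8t_*$, so that $t/n=1/(8m)$. Apply $1-\cos nx\le n^2(1-\cos x)$ to the difference of two independent copies of $\eta$. This gives
$$\tfrac34\le1-|\hat\kappa(t)|^2\le n^2\big(1-|\hat\kappa(t/n)|^2\big),$$
and so $|1-\hat\kappa(t/n)|\ge3/(8n^2)$. Now use the truly random family, which is $k$-wise independent. Since $0\le Y\le m$, we have $|\mathbb E^*\mathrm e(tY/n)|\ge\cos(\pi/4)$. Therefore
$$2\tilde\Delta\ge\frac{3\cos(\pi/4)}{8n^2}\ge a(k\log k)^{-2/\sigma}.\qquad∎$$
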